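# A Short Convergence Proof for Adaptive Iterative Thresholding in Magnetoencephalography (MEG)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Fornasier and Pitolli for the algorithm JOINTSPARSE, under their parameter assumptions and with their rate. Both loops of the algorithm are controlled by one quantity, the square root of the optimality gap at fixed weights. For the standard initial weights we obtain exactly the original error bound. For other initial weights that bound can fail, and we prove it with an additional constant factor of optimal order. We also shorten the proof of their compressibility estimate for the Biot-Savart operator, for compactly supported wavelets with vanishing moments and sensors at positive distance from the sources.

**AMS subject classification:** 65J22, 65K10, 65T60, 90C25

**Key Words:** Magnetoencephalography, Joint sparsity, Iterative thresholding, Alternating minimization, Matrix compression

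## 1 Introduction

In magnetoencephalography (MEG) one reconstructs the currents in the brain from finitely many measurements of the magnetic field outside the head. The data do not determine the currents, so prior information is needed. Fornasier and Pitolli [4] require the components of the current to be jointly sparse in a wavelet basis, and they minimize a functional of Fornasier and Rauhut [5]. Their algorithm **JOINTSPARSE** alternates thresholded Landweber steps [3], in which the matrix is applied only approximately, with an update of the thresholds. Its error bound [4, Theorem 5.5] is the main subject of this note.

The argument in [4] rests on the theory developed in [5]: joint convexity of the functional, non-expansiveness of thresholding, convergence of the exact inner iteration, and a contraction estimate for the exact outer iteration. We use none of these results. We measure the error by the square root of the optimality gap at fixed weights. This quantity dominates the distance to the minimizer, contracts in the inner loop, and is Lipschitz in the weights. One lemma, one proposition and an induction then give the theorem, for all $1\le q\le\infty$ at once and without formulas for the thresholding operators.

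The statement in [4] needs one correction. It allows any initial weights $0\le v^{(0)}\le\rho$, and in this generality the error bound is false (Remark 3.4). We prove it as printed for the choice $v^{(0)}=\rho$ suggested in [4, 5]. For every other choice with finite initial energy, we prove convergence at the same rate, with the bound multiplied by $\beta^{-1/2}$, where $\beta$ is the outer contraction constant. The order of this factor is optimal. Our argument also closes a gap in the induction of [4], described in Remark 3.5.

Optimality gaps are a familiar tool. Sharp contraction rates in function values for error-free proximal gradient steps are due to Taylor, Hendrickx and Glineur [9], and the error-free version of our Proposition 3.2 is contained in Cortild and Ketels [2, Theorem 4.1]. Gradient errors are studied in [8]. Inexact alternating minimization is studied in [6, 7], and [7] also measures inexactness by the gaps of the subproblems. We do not invoke these results.

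Section 2 fixes the setting, and Section 3 contains the convergence proof. Section 4, which is independent of Section 3, treats the other theorem proved in [4], the compressibility estimate [4, Theorem 6.2].

## 2 The Functional With Joint Sparsity Constraints

**Notation.** Let $\Lambda$ be a countably infinite index set and let $\mathcal H=\ell_2(\Lambda,\mathbb R^M)$, with norm $\|\cdot\|$. In MEG, $\Lambda$ indexes the wavelets, there are $M=3$ channels, and there are $N$ sensors. Euclidean norms are written $|\cdot|$, and $\|\cdot\|_q$ is the $\ell_q$-norm on $\mathbb R^M$, $1\le q\le\infty$.

Let $T:\mathcal H\to\mathbb R^N$ be bounded and linear, let $g\in\mathbb R^N$, and let $\theta,\rho,\omega$ be positive sequences. For $j\in\mathcal H$ and sequences $v\ge0$ put

$$
\mathcal J(j,v)=|Tj-g|^2+\sum_{\lambda\in\Lambda}\Big(v_\lambda\|j_\lambda\|_q+\omega_\lambda|j_\lambda|^2+\theta_\lambda(\rho_\lambda-v_\lambda)^2\Big)\in[0,\infty].
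$$

Fix $K>0$ and a constant $\phi$ with $\|x\|_q^2\le\phi|x|^2$ on $\mathbb R^M$. Throughout Sections 2 and 3 we assume

$$
\|T\|<1,\qquad \omega_\lambda\ge\gamma>0,\qquad \alpha:=\frac{1+1/K}{1+\gamma}<1,\qquad \beta:=\sup_\lambda\frac{\phi}{4\theta_\lambda\omega_\lambda}<1. \tag{2.1}
$$

These are the assumptions and constants of [4, Proposition 5.4 and (5.12)]. The constants $\phi_q$ used there for $q=1,2,\infty$ are permissible values of $\phi$. The norm $\|I-T^*T\|$ appearing there equals $1$, because $\Lambda$ is infinite and $T$ has finite rank.

We use the weighted norms

$$
\|z\|_\omega^2:=\frac1\gamma\sum_\lambda\omega_\lambda|z_\lambda|^2\ \ge\|z\|^2,\qquad \|v\|_\theta^2:=\frac1\gamma\sum_\lambda\theta_\lambda v_\lambda^2 .
$$

A weight $v$ is *admissible* if $0\le v\le\rho$ and $\|\rho-v\|_\theta<\infty$. The second condition just says that $\mathcal J(0,v)<\infty$.

The algorithm is built from the *thresholding operator* and the *weight update*,

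$$
U_v(y):=\operatorname*{argmin}_{z\in\mathcal H}\Big\{\|z-y\|^2+\sum_\lambda\big(v_\lambda\|z_\lambda\|_q+\omega_\lambda|z_\lambda|^2\big)\Big\},\qquad
V(j)_\lambda:=\Big(\rho_\lambda-\frac{\|j_\lambda\|_q}{2\theta_\lambda}\Big)_+ .
$$

The substitution $z_\lambda=z'_\lambda/(1+\omega_\lambda)$ shows that $U_v$ is the operator of [4, Definition 5.3]. The weight $V(j)$ minimizes $\mathcal J(j,\cdot)$ term by term.

The functional $\mathcal J$ has a minimizer $(j^*,v^*)$. Indeed, along a minimizing sequence $j$ is bounded, and $v$ may be replaced by $V(j)\le\rho$. A subsequence converges coordinatewise, and weakly in $j$, so Fatou's lemma applies. In the same way $\mathcal J(\cdot,v)$ has a minimizer $j_v$ for every admissible $v$, which is unique by strict convexity in $j$. The weight $v^*=V(j^*)$ is admissible, and $j^*=j_{v^*}$.

## 3 Convergence of the Numerical Minimization

For admissible $v$ we measure the error of $j$ by

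$$
D(j,v):=\Big(\frac{\mathcal J(j,v)-\mathcal J(j_v,v)}{\gamma}\Big)^{1/2}.
$$

We first describe its dependence on the weights.

**Lemma 3.1.** *Let $v$ be admissible and $\mathcal J(j,v)<\infty$. Then*

(a) $\|j-j_v\|_\omega\le D(j,v)$;

(b) $D(j,v^*)\le D(j,v)+\sqrt\beta\,\|v-v^*\|_\theta$;

(c) $D(j,V(j))\le D(j,v^*)$ *and* $\|V(j)-v^*\|_\theta\le\sqrt\beta\,D(j,v^*)$.

*Proof.* (a) The function $\mathcal J(\cdot,v)/\gamma$ is the sum of $\|\cdot\|_\omega^2$ and a convex function. Hence, for $0<t<1$,

$$
0\le D\big(j_v+t(j-j_v),v\big)^2\le tD(j,v)^2-t(1-t)\|j-j_v\|_\omega^2 .
$$

Divide by $t$ and let $t\to0$.

(b) By (2.1) we have $\|x\|_q^2/(4\theta_\lambda)\le\beta\omega_\lambda|x|^2$ on $\mathbb R^M$. With the Cauchy-Schwarz inequality, this shows that finiteness of $\mathcal J(z,v)$ does not depend on the admissible weight $v$. It also shows that the sequence $s_\lambda:=(\|j_\lambda\|_q-\|j^*_\lambda\|_q)/(2\theta_\lambda)$ satisfies

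$$
\|s\|_\theta\le\sqrt\beta\,\|j-j^*\|_\omega. \tag{3.1}
$$

Put $d=D(j,v)$, $e=D(j^*,v)$ and $b=\sqrt\beta\,\|v-v^*\|_\theta$. By (a), $\|j-j^*\|_\omega\le d+e$. The two variables of $\mathcal J$ are coupled only through $\sum v_\lambda\|j_\lambda\|_q$, so

$$
D(j,v^*)^2=d^2-e^2+\frac2\gamma\sum_\lambda\theta_\lambda(v^*_\lambda-v_\lambda)s_\lambda\le d^2-e^2+2b(d+e)\le(d+b)^2 .
$$

(c) Since $|V(j)_\lambda-V(j^*)_\lambda|\le|s_\lambda|$, the second inequality follows from (3.1) and (a). In particular $V(j)$ is admissible. The first inequality holds because $\mathcal J(j,V(j))\le\mathcal J(j,v^*)$ and $\min\mathcal J(\cdot,V(j))\ge\mathcal J(j^*,v^*)$. □

Next we consider one thresholded Landweber step with an error $\eta$. Replacing the nonsmooth part of the functional by a tangent reduces it to a linear step.

**Proposition 3.2.** *Let $v$ be admissible, $D(j,v)\le\varepsilon$ and $\|\eta\|\le\varepsilon/K$. Then $j^+:=U_v(j+T^*g-T^*Tj+\eta)$ satisfies $D(j^+,v)\le\alpha\varepsilon$.*

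*Proof.* Let $R=I-T^*T$ and $Q=\gamma I+T^*T$. These operators commute, $0\le R\le I$, and $Q+R=(1+\gamma)I$. Write $\langle x,z\rangle_Q=\langle Qx,z\rangle$ and $y=Rj+T^*g+\eta$.

We have $\mathcal J(z,v)=|Tz-g|^2+\gamma\|z\|^2+h(z)$ with $h$ convex. Since $j^+$ minimizes $\|z-y\|^2+\gamma\|z\|^2+h(z)$,

$$
h(z)\ge h(j^+)+2\langle\xi,z-j^+\rangle,\qquad \xi:=y-(1+\gamma)j^+ .
$$

Replacing $h$ by this tangent gives a quadratic function $f\le\mathcal J(\cdot,v)$ with equality at $j^+$. It has the form $f(z)=f(z_0)+\|z-z_0\|_Q^2$, where $Qz_0=T^*g-\xi$. With $x=j-z_0$, $u=j^+-z_0$ and $\kappa=\mathcal J(j_v,v)-f(z_0)\ge0$, we obtain

$$
(1+\gamma)u=Rx+\eta,\qquad \|x\|_Q^2\le\gamma\varepsilon^2+\kappa,\qquad \|u\|_Q^2=\gamma D(j^+,v)^2+\kappa. \tag{3.2}
$$

The condition $\alpha<1$ means $\gamma K>1$. Therefore

$$
R^2+\frac{Q}{\gamma K}\le R+T^*T+\frac IK=\Big(1+\frac1K\Big)I .
$$

This also holds for the inner product $\langle\cdot,\cdot\rangle_Q$, since all these operators commute with $Q$. By the Cauchy-Schwarz inequality,

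$$
\begin{aligned}
(1+\gamma)\|u\|_Q^2&=\langle x,Ru\rangle_Q+\langle\eta,Qu\rangle\\
&\le\Big(\|x\|_Q^2+\gamma K\|\eta\|^2\Big)^{1/2}\Big(\|Ru\|_Q^2+\frac{\|Qu\|^2}{\gamma K}\Big)^{1/2}\\
&\le\Big(1+\frac1K\Big)(\gamma\varepsilon^2+\kappa)^{1/2}\,\|u\|_Q .
\end{aligned}
$$

Thus $\|u\|_Q^2\le\alpha^2(\gamma\varepsilon^2+\kappa)\le\gamma\alpha^2\varepsilon^2+\kappa$, and the claim follows from (3.2). □

We now recall the algorithm of [4]. Of the procedure $\mathbf{APPLY}[\varepsilon,T^*T,j]$ we need only that its output lies within distance $\varepsilon$ of $T^*Tj$.

> **JOINTSPARSE**
>
> **Input:** $j^{(0,0)}=0$, an admissible weight $v^{(0)}$, and $\varepsilon^{(0)}=\sqrt{\mathcal J(0,v^{(0)})/\gamma}$.
>
> For $n=0,1,2,\dots$:
>
> 1. Choose an integer $L_n>0$ with $\alpha^{L_n}+\beta<1$.
> 2. For $0\le m<L_n$ compute
> $$j^{(n,m+1)}=U_{v^{(n)}}\Big(j^{(n,m)}+T^*g-\mathbf{APPLY}\big[\alpha^m\varepsilon^{(n)}/K,\ T^*T,\ j^{(n,m)}\big]\Big).$$
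> 3. Set $j^{(n+1,0)}=j^{(n,L_n)}$, $\ v^{(n+1)}=V(j^{(n+1,0)})$ and $\varepsilon^{(n+1)}=(\alpha^{L_n}+\beta)\varepsilon^{(n)}$.

**Theorem 3.3.** *Assume (2.1) and let $v^{(0)}$ be admissible. Put $c=1$ if $v^{(0)}=\rho$, and $c=\beta^{-1/2}$ otherwise. Then $\mathcal J$ has a unique minimizer $(j^*,v^*)$, the algorithm converges to it in norm at a linear rate, and for all $n\ge0$*

$$
\|j^{(n,0)}-j^*\|\le\|j^{(n,0)}-j^*\|_\omega\le c\,\varepsilon^{(n)},\qquad \|v^{(n)}-v^*\|_\theta\le\sqrt\beta\,c\,\varepsilon^{(n)} .
$$

*Proof.* Fix any minimizer. By Lemma 3.1(a), the bounds follow once we show by induction that

$$
D(j^{(n,0)},v^*)\le c\,\varepsilon^{(n)},\qquad D(j^{(n,0)},v^{(n)})\le c\,\varepsilon^{(n)},\qquad \|v^{(n)}-v^*\|_\theta\le\sqrt\beta\,c\,\varepsilon^{(n)}. \tag{3.3}
$$

Let $n=0$. We have $(\varepsilon^{(0)})^2=|g|^2/\gamma+\|\rho-v^{(0)}\|_\theta^2$, and $D(0,v)^2\le|g|^2/\gamma$ for every admissible $v$. This gives the first two inequalities. For the third, note that $\rho-v^{(0)}$ and $\rho-v^*$ are nonnegative, and apply Lemma 3.1(c) to $V(0)=\rho$:

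$$
\|v^{(0)}-v^*\|_\theta^2\le\|\rho-v^{(0)}\|_\theta^2+\|\rho-v^*\|_\theta^2\le\|\rho-v^{(0)}\|_\theta^2+\beta|g|^2/\gamma\le\beta\,(c\,\varepsilon^{(0)})^2 .
$$

Suppose that (3.3) holds for $n$. Applying Proposition 3.2 $L_n$ times gives $D(j^{(n+1,0)},v^{(n)})\le\alpha^{L_n}c\,\varepsilon^{(n)}$. By Lemma 3.1(b),

$$
D(j^{(n+1,0)},v^*)\le\alpha^{L_n}c\,\varepsilon^{(n)}+\beta c\,\varepsilon^{(n)}=c\,\varepsilon^{(n+1)} .
$$

Lemma 3.1(c) yields the other two inequalities for $n+1$.

Finally, $\varepsilon^{(n)}\le(\alpha^L+\beta)^n\varepsilon^{(0)}$, where $L$ is the least positive integer with $\alpha^L+\beta<1$. So the iterates converge linearly to the chosen minimizer, which is therefore unique. □

The following remarks compare the theorem with [4]. They are not part of the proof.

**Remark 3.4.** *The factor $c$ cannot be omitted for general initial weights.* Take any $T$ and $g$ with $\|T\|<1$ and $(T^*g)_{\lambda_0}\ne0$ for some $\lambda_0$. Let $q=2$, $\phi=1$, $K=2$, $0<\beta<1/2$, and

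$$
\omega_\lambda=\gamma=1,\qquad\theta_\lambda=\frac1{4\beta},\qquad\rho_\lambda=2\|T^*g\| .
$$

Then $j^*=0$, because

$$
\mathcal J(j,v)-\mathcal J(0,\rho)\ge\sum_\lambda\Big(|j_\lambda|^2-(\rho_\lambda-v_\lambda)|j_\lambda|+\theta_\lambda(\rho_\lambda-v_\lambda)^2\Big)\ge0 .
$$

Let $v^{(0)}$ vanish at $\lambda_0$ and agree with $\rho$ elsewhere. The vector $j_{v^{(0)}}$ does not depend on $\beta$. It is nonzero, since the gradient of $\mathcal J(\cdot,v^{(0)})$ with respect to $j_{\lambda_0}$ at $0$ is $-2(T^*g)_{\lambda_0}$.

Choose $L_0$ with $\alpha^{L_0}\le\beta$. Then $\varepsilon^{(1)}\le2\beta\varepsilon^{(0)}=O(\sqrt\beta)$ as $\beta\to0$. On the other hand, Proposition 3.2 and Lemma 3.1(a) give $\|j^{(1,0)}-j_{v^{(0)}}\|\le\varepsilon^{(1)}$, so

$$
\|j^{(1,0)}-j^*\|\ge\|j_{v^{(0)}}\|-\varepsilon^{(1)} .
$$

For small $\beta$, the ratio of the error to $\varepsilon^{(1)}$ is thus at least a positive constant times $\beta^{-1/2}$.

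**Remark 3.5.** *Why we do not work with the $\ell_2$ distance.* The induction in [4] applies [4, Proposition 5.4], which requires $\|j^{(n,0)}-j_{v^{(n)}}\|\le\varepsilon^{(n)}$. The induction hypothesis there bounds only $\|j^{(n,0)}-j^*\|$. Lemma 3.1(c) supplies the corresponding comparison for $D$.

That induction also uses $\|j_{V(j)}-j^*\|\le\beta\|j-j^*\|$, which need not hold for all $j$ when $\omega$ is not constant. For example, take one channel, $\phi=1$, $Tj=(j_1+j_2)/2$ and $g=2$. For $\lambda=1,2$ let

$$
(\omega_1,\omega_2)=\big(\tfrac1{40},\tfrac14\big),\qquad \theta_\lambda=\frac1{4\beta\omega_\lambda},\qquad \rho_\lambda=1-2(1-\beta)\omega_\lambda .
$$

All other coordinates of $j$ stay zero. The point $(1,1)$ is fixed by $j\mapsto j_{V(j)}$, so it equals $j^*$ by Lemma 3.1. For $j=j^*+(0,t)$ with small $t\neq0$, the optimality equations give $j_{V(j)}-j^*=\beta t\,(-\tfrac56,\tfrac{11}{12})$, whose norm exceeds $\beta|t|$.

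## 4 Wavelet Compression of the Biot-Savart Operator

An efficient **APPLY** relies on the decay of the entries of $T^*T$. Let $V_0\subset\mathbb R^3$ be the source region, and let the sensors $x_1,\dots,x_N$ satisfy $\operatorname{dist}(x_k,V_0)\ge\delta>0$. As in [4], the wavelet $\psi_\lambda$ of scale $|\lambda|$ has support $\Omega_\lambda\subset\overline{V_0}$, is orthogonal to the polynomials of degree at most $d^*$, and satisfies

$$
\operatorname{diam}\Omega_\lambda\le C_02^{-|\lambda|},\qquad|\psi_\lambda|\le C_02^{3|\lambda|/2}. \tag{4.1}
$$

With $\mathbf e_r(x_k)$ the radial unit vector, the MEG operator is

$$
(Tj)_k=\sum_{\lambda,\ell}j_\lambda^\ell\,A_{\ell,k}\psi_\lambda,\qquad A_{\ell,k}\psi=\frac{\mu_0}{4\pi}\int_{V_0}\Big(\mathbf e_r(x_k)\times\frac{x_k-y}{|x_k-y|^3}\Big)_\ell\,\psi(y)\,dy .
$$

Hence $T^*T$ has the entries $\mathcal M_{(\lambda,\ell),(\mu,m)}=\sum_k(A_{\ell,k}\psi_\lambda)(A_{m,k}\psi_\mu)$.

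As in [1, 4], their decay comes from the vanishing moments. The simplification is to view the kernel as a dilate of one globally smooth function. Estimates for derivatives of a singular kernel are then unnecessary, and the supports need not be convex.

**Theorem 4.1** ([4, Theorem 6.2]). *Under the assumptions of this section,*

$$
|\mathcal M_{(\lambda,\ell),(\mu,m)}|\le C\,2^{-(|\lambda|+|\mu|)(d^*+5/2)}\sum_{k=1}^N\big(\operatorname{dist}(x_k,\Omega_\lambda)\operatorname{dist}(x_k,\Omega_\mu)\big)^{-(d^*+3)},
$$

*where $C$ depends only on $C_0$, $d^*$ and $\mu_0$. If $\operatorname{dist}(\Omega_\lambda,\Omega_\mu)>0$, the sum is at most $(2/\delta)^{d^*+3}N\operatorname{dist}(\Omega_\lambda,\Omega_\mu)^{-(d^*+3)}$.*

*Proof.* Fix $G\in C^\infty(\mathbb R^3;\mathbb R^3)$ with $G(z)=z/|z|^3$ for $|z|\ge1$. Each derivative of $G$ is bounded, being continuous and homogeneous of negative degree outside the unit ball.

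Let $t=\operatorname{dist}(x_k,\Omega_\lambda)$. On $\Omega_\lambda$ the kernel $(x_k-y)/|x_k-y|^3$ equals $t^{-2}G((x_k-y)/t)$. By Taylor's theorem it differs there from a polynomial of degree at most $d^*$ by at most $Ct^{-2}(2^{-|\lambda|}/t)^{d^*+1}$. The wavelet annihilates the polynomial, and $\|\psi_\lambda\|_{L_1}\le C2^{-3|\lambda|/2}$ by (4.1). Thus

$$
|A_{\ell,k}\psi_\lambda|\le C\,2^{-|\lambda|(d^*+5/2)}\,t^{-(d^*+3)} .
$$

Multiplying two such bounds and summing over $k$ gives the first claim. For the second, put $t'=\operatorname{dist}(x_k,\Omega_\mu)$. Since $t,t'\ge\delta$, we have $\operatorname{dist}(\Omega_\lambda,\Omega_\mu)\le t+t'\le2tt'/\delta$. □
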